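\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\bd}{\bar d}
\newcommand{\bL}{\bar L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{On how far a prediction market can outperform its agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete-time pari-mutuel prediction market with non-degenerate outcomes, in which stakes, forecasts and true conditional means are bounded away from zero.
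We prove that the cumulative error of the market always has the same order as that of its best agent.
In particular, the market's squared errors are summable only if those of some agent are.
For asymptotically correct agents who predict random events and have non-summable errors, we find the exact constants and all possible finite limits of the ratios of their errors to the market's error.
For example, if such agents stake at least half of their wealth, the market can beat the best of them by a factor of 9, and asymptotically by no more.
\end{abstract}

\section{Introduction}

A prediction market turns the bets of many agents into a single forecast.
When betting is repeated, money flows to successful agents and their opinions gain weight.
\citet{BSZ} proved that this mechanism finds the truth whenever somebody nearly knows it.
If the squared errors of one agent are summable, and this agent's stakes and forecasts are bounded away from zero, then the squared errors of the market are summable too.
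They point out that they do not show the market to be more accurate than all of its agents.

This paper determines how much can be gained in that direction.
We assume that agents stake at least a fraction $\nu>0$ of their wealth, that forecasts and true conditional means are bounded away from zero, and that outcomes are uniformly non-degenerate.
Strategies are otherwise arbitrary, and errors are measured by the cumulative Kullback--Leibler divergence.
We first prove that the market has the same order of error as its best agent, which gives a converse to the theorem above.

Our main result concerns agents whose errors tend to zero but are not summable.
Suppose they predict random events, and put
\[
r=\frac{2\nu}{1+\nu},\qquad K=\Bigl(\frac2\nu-1\Bigr)^2 .
\]
Let $h$ be the tent function on $[r,K]$ with peak $h(1)=1$.
We show that finite numbers $R^1,\dots,R^M$ are, in some market of this kind, the limiting ratios of the agents' errors to the market's error if and only if
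\[
\min_m R^m\ge r\qquad\text{and}\qquad h(R^1)+\dots+h(R^M)\ge1 .
\]
For instance, take two agents and $\nu=1/2$.
The market's error can be 5 times smaller than the errors of both agents in the limit, and it can be $6/5$ times larger than both.
Along a subsequence of times it can be $K=9$ times smaller than both.
None of these numbers can be increased.
We also show that $K$ is the exact threshold for the ratio above which an agent must lose all wealth.

The comparison of a market with its agents has a long history.
When agents stake everything on random events, wealth is updated by Bayes' rule and the market performs like its best agent \citep{BE,BLP}.
With a common partial stake, the dynamics is the Soft-Bayes algorithm, whose loss was bounded from above by \citet{OLL}.
\citet{KPSS} and \citet{BG} found that partial stakes let agents with different fixed beliefs coexist, and that this can improve prices.
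\citet{DM} proved, in an equilibrium model, that prices can be more accurate than the most accurate agent.
\citet{Z} obtained exact coexistence conditions for two constant strategies in a diffusion limit.
Thus it is known that a market can beat its agents.
What is new here, to our knowledge, is the lower bound on the market's error for adapted strategies, the exact constants, and the description of the attainable ratios.

Section~\ref{sec:model} recalls the model.
Section~\ref{sec:main} contains the bounds, first in general and then for asymptotically correct agents, followed by examples which attain the latter.
Section~\ref{sec:ext} shows that the lower bound disappears when forecasts may be revised within a round.

\section{The model}
\label{sec:model}

We use the game of \citet{BSZ}, which derives from the asset market game of \citet{AES}.
There are $M\ge2$ agents, a filtration $(\F_t)_{t\ge0}$, and an adapted sequence $(X_t)_{t\ge1}$ in the simplex $\Delta^N=\{x\in\R^N_+:\sum_n x^n=1\}$.
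The correct forecast at time $t$ is $\mu_t=\E(X_{t+1}\mid\F_t)$.
We say that the agents \emph{predict random events} if $X_t$ takes values in the vertices of $\Delta^N$.

At time $t$, agent $m$ has wealth $W_t^m$ and chooses an $\F_t$-measurable \emph{stake} $\nu_t^m\in[0,1]$ and \emph{forecast} $\lambda_t^m\in\Delta^N$.
This means betting $\nu_t^m\lambda_t^{mn}W_t^m$ on component $n$.
The share $X_{t+1}^n$ of the pool is then paid pro rata to those who bet on component $n$.
The \emph{market forecast} $\bl_t$ and the wealth therefore satisfy
\begin{equation}
\label{dyn}
\bl_t=\frac{\sum_m\nu_t^mW_t^m\lambda_t^m}{\sum_m\nu_t^mW_t^m},\qquad
\frac{W_{t+1}^m}{W_t^m}=1-\nu_t^m+\nu_t^m\sum_{n=1}^N X_{t+1}^n\frac{\lambda_t^{mn}}{\bl_t^n}.
\end{equation}
The numbers $W_0^m$ are positive, non-random and add up to 1, so $\sum_m W_t^m=1$ for all $t$.

\begin{assumption}
\label{A}
There are constants $\epsilon,\nu,\kappa\in(0,1]$ such that a.s., for all $t,m,n$,
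\begin{enumerate}[label=(\alph*),itemsep=0mm,topsep=1mm]
\item $\mu_t^n\ge\epsilon$ and $\lambda_t^{mn}\ge\epsilon$;
\item $\nu_t^m\ge\nu$;
\item $\E\bigl((\sum_n c^nX_{t+1}^n)^2\mid\F_t\bigr)\ge\kappa\sum_n\mu_t^n(c^n)^2$ for all $c\in\R^N$.
\end{enumerate}
\end{assumption}

Condition (c) is an inequality between $\F_t$-measurable matrices, so it also applies to $\F_t$-measurable vectors $c$.
For random events it holds with $\kappa=1$.
In general, it is a uniform version of the conditional linear independence which \citet{BSZ} assume in their stationary model.
Remark~\ref{rem:needed} shows that none of (a)--(c) can be omitted.

\begin{definition}
Let $D(\mu\,|\,\lambda)=\sum_n\mu^n\ln(\mu^n/\lambda^n)$.
The \emph{errors} of agent $m$ and of the market are $d_t^m=D(\mu_t\,|\,\lambda_t^m)$ and $\bd_t=D(\mu_t\,|\,\bl_t)$.
The cumulative errors and their ratios are
\[
L_T^m=\sum_{t<T}d_t^m,\qquad \bL_T=\sum_{t<T}\bd_t,\qquad L_T^*=\min_m L_T^m,\qquad R_T^m=\frac{L_T^m}{\bL_T}.
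\]
\end{definition}

Under (a), each error is comparable to the squared Euclidean distance from $\mu_t$ (see Lemma~\ref{lem:est}).
Hence $L_\infty^m<\infty$ and $\bL_\infty<\infty$ are exactly the summability conditions in Theorem~1 of \citet{BSZ}.

\section{Main results}
\label{sec:main}

Throughout this section, we put
\[
\theta=\kappa\nu,\qquad r=\frac{2\nu}{1+\nu},\qquad K=\Bigl(\frac2\theta-1\Bigr)^2,\qquad a=\frac{\sqrt K}{\nu}.
\]

\subsection{The general case}

We begin with two lemmas. The first is the source of the constants $r$ and $K$.

\begin{lemma}
\label{lem:alg}
Let $x,e$ be vectors in a Euclidean space, $s\in[\nu,1]$, and $u=s(e-x)$. Then
\begin{equation}
\label{alg1}
r\|x\|^2+2\ip xu+\|u\|^2\le\|e\|^2\le K\|x\|^2+a\bigl(2\ip xu+\kappa\|u\|^2\bigr).
\end{equation}
If, moreover, $\ip xu\ge-\delta$ for some $\delta\ge0$, then
\begin{equation}
\label{alg2}
\|x\|^2+2\ip xu+\|u\|^2-2a\delta\le\|e\|^2\le\|x\|^2+a\bigl(2\ip xu+\kappa\|u\|^2\bigr)+2a\delta .
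\end{equation}
\end{lemma}

\begin{proof}
Since $x+u=se+(1-s)x$, the Cauchy--Schwarz inequality with the unit vector $(s,\sqrt{1-s^2})$ gives
\[
\|x+u\|^2\le\|e\|^2+\frac{1-s}{1+s}\|x\|^2\le\|e\|^2+(1-r)\|x\|^2 .
\]
This is the left inequality in \eqref{alg1}.

Next, put $y=x+\kappa u$.
Then $e=(y-(1-\kappa s)x)/(\kappa s)$ and $\theta\le\kappa s\le1$, so $\|e\|\le\theta^{-1}\|y\|+(\theta^{-1}-1)\|x\|$.
The two coefficients add up to $\sqrt K$.
Hence, by Cauchy--Schwarz,
\begin{equation}
\label{anynorm}
\|e\|^2\le\sqrt K\bigl(\theta^{-1}\|y\|^2+(\theta^{-1}-1)\|x\|^2\bigr).
\end{equation}
Expanding $\|y\|^2$ gives the right inequality in \eqref{alg1}.

Finally, $\|e\|^2=\|x\|^2+2s^{-1}\ip xu+s^{-2}\|u\|^2$, where $1\le s^{-1}\le a$ and $1\le s^{-2}\le(2-\theta)/\nu^2=a\kappa$.
Considering the two possible signs of $\ip xu$, we get \eqref{alg2}.
\end{proof}

At time $t$ we use the inner product $\ip yz=\sum_n y^nz^n/\bl_t^n$ and its norm $\|\cdot\|$. Put
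\[
x_t=\bl_t-\mu_t,\qquad e_t^m=\lambda_t^m-\mu_t,\qquad u_t^m=\nu_t^m(e_t^m-x_t).
\]
The definition of $\bl_t$ then reads
\begin{equation}
\label{clear}
\sum_m W_t^mu_t^m=0 .
\end{equation}
Let $\Lambda_t^m\in[1,1/\epsilon]$ be the largest ratio between two of the numbers $\mu_t^n,\lambda_t^{mn},\bl_t^n$ with a common index $n$.
Denote also
\begin{gather*}
\ell_t^m=-\E\bigl(\ln(W_{t+1}^m/W_t^m)\mid\F_t\bigr),\qquad
\zeta_T^m=\ln W_T^m+\sum_{t<T}\ell_t^m,\\
v_t^m=d_t^m+\bd_t,\qquad V_T^m=L_T^m+\bL_T .
\end{gather*}
Note that $v_t^m\le2\ln(1/\epsilon)$.

\begin{lemma}
\label{lem:est}
Under Assumption~\ref{A}, with the indices $t,m$ omitted,
\begin{gather}
\Lambda^{-1}\|e\|^2\le2d\le\Lambda\|e\|^2,\qquad \Lambda^{-1}\|x\|^2\le2\bd\le\Lambda\|x\|^2,\label{est1}\\
2\ip xu+\kappa\Lambda^{-2}\|u\|^2\le2\ell\le2\ip xu+\Lambda^2\|u\|^2.\label{est2}
\end{gather}
In particular, $\|e\|^2$, $\|x\|^2$, $\|u\|^2$, $|\ip xu|$ and $|\ell|$ are at most $Cv$, where $C$ depends only on $\epsilon$.
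Furthermore, a.s., $\zeta_T^m$ has a finite limit if $V_\infty^m<\infty$, and $\zeta_T^m=o(V_T^m)$ if $V_\infty^m=\infty$.
\end{lemma}

\begin{proof}
Let $\psi(z)=z-\ln(1+z)=\int_0^z y(1+y)^{-1}dy$.
Then $2\psi(z)=z^2/(1+z')$ for some $z'$ between $0$ and $z$.
As $\sum_n e^n=0$, we have
\[
2d=2\sum_n\mu^n\psi(e^n/\mu^n)=\sum_n(e^n)^2/q^n,
\]
where $q^n$ lies between $\mu^n$ and $\lambda^n$.
This proves \eqref{est1} for $d$, and the same argument applies to $\bd$.

By \eqref{dyn}, $W_{t+1}/W_t=1+Z$, where $Z=\ip{X_{t+1}}u$ and $\Lambda^{-1}\le1+Z\le\Lambda$.
Since $\ip{\bl}u=\sum_n u^n=0$, we have $\E(Z\mid\F_t)=-\ip xu$.
Therefore $\ell=\ip xu+\E(\psi(Z)\mid\F_t)$.
Condition (c), and Jensen's inequality with the weights $X_{t+1}^n$, give
\[
\kappa\Lambda^{-1}\|u\|^2\le\E(Z^2\mid\F_t)\le\Lambda\|u\|^2 .
\]
Together with $\Lambda^{-1}Z^2\le2\psi(Z)\le\Lambda Z^2$, this yields \eqref{est2}.

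The sequence $\zeta^m$ is a martingale with bounded increments.
Since $|\ln(1+Z)|\le|Z|/\epsilon$, its quadratic characteristic $\langle\zeta^m\rangle_T$ is at most a constant times $V_T^m$.
It remains to recall that a square-integrable martingale $\zeta$ converges a.s.\ on $\{\langle\zeta\rangle_\infty<\infty\}$ and satisfies $\zeta_T/\langle\zeta\rangle_T\to0$ a.s.\ on the complement \citep[Ch.~7, \S5]{Sh}.
\end{proof}

\begin{theorem}
\label{th1}
Under Assumption~\ref{A}, the following holds a.s.

1) $\bL_\infty<\infty$ if and only if $L_\infty^m<\infty$ for some $m$.
In this case every $W_t^m$ converges, and its limit is zero if and only if $L_\infty^m=\infty$.

2) If $\bL_\infty=\infty$, then
\[
\nu\le\liminf_{T\to\infty}\frac{L_T^*}{\bL_T}\le\limsup_{T\to\infty}\frac{L_T^*}{\bL_T}\le\frac4{\theta^2\epsilon^6}.
\]
\end{theorem}

\begin{proof}
As in \citet{BSZ}, concavity of the logarithm in \eqref{dyn} gives
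\begin{equation}
\label{concave}
\ell_t^m\le\nu_t^m(d_t^m-\bd_t)\le d_t^m-\nu\bd_t .
\end{equation}
For an estimate in the other direction, apply the right inequality in \eqref{alg1} with $\kappa\epsilon^2$ in place of $\kappa$, and use \eqref{est1}, \eqref{est2} and $\Lambda\le1/\epsilon$.
We get $d_t^m\le C_1\bd_t+C_2\ell_t^m$, where $C_1=4/(\theta^2\epsilon^6)$ and $C_2>0$ is a constant.
Summing both estimates and using $W_T^m\le1$ in the first one, we find
\begin{equation}
\label{rough}
\nu\bL_T+\zeta_T^m\le L_T^m\le C_1\bL_T-C_2\ln W_T^m+C_2\zeta_T^m .
\end{equation}

Let $\bL_\infty=\infty$, so that $\zeta_T^m=o(L_T^m+\bL_T)$ for all $m$.
The left inequality in \eqref{rough} gives $\liminf_T R_T^m\ge\nu$, and in particular $L_\infty^m=\infty$, for every $m$.
The right inequality, applied to an agent with $W_T^m\ge1/M$, completes the proof of claim 2.

Let $\bL_\infty<\infty$.
If $L_\infty^m=\infty$, then $\zeta_T^m=o(L_T^m)$, and \eqref{rough} forces $W_T^m\to0$.
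This cannot happen to all agents, so $L_\infty^m<\infty$ for some $m$.
For any such $m$, both $\zeta_T^m$ and $\sum_{t<T}\ell_t^m$ converge by Lemma~\ref{lem:est}, so $\ln W_T^m$ has a finite limit.
\end{proof}

For random events, the dependence on $\epsilon$ disappears if the agents' errors are measured in the $\ell^1$-norm $|\cdot|$.

\begin{proposition}
\label{prop:tv}
Let Assumption~\ref{A} hold and the agents predict random events. Then a.s.\ on $\{\bL_\infty=\infty\}$
\[
\limsup_{T\to\infty}\frac1{\bL_T}\min_m\sum_{t<T}\frac{|\lambda_t^m-\mu_t|^2}2\le\Bigl(\frac2\nu-1\Bigr)^2 .
\]
\end{proposition}

\begin{proof}
Take $\kappa=1$.
As observed by \citet{BLP}, the bet of agent $m$ is equivalent to staking everything on the forecast $q=\bl_t+u_t^m$.
Hence $D(\mu_t\,|\,q)=\ell_t^m+\bd_t$.
The proof of \eqref{anynorm} is valid for any norm, and here $y=q-\mu_t$.
Pinsker's inequality $|\lambda-\mu|^2\le2D(\mu\,|\,\lambda)$ therefore gives $|e_t^m|^2/2\le K\bd_t+a\ell_t^m$.
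For an agent with $W_T^m\ge1/M$, we have $V_T^m=O(\bL_T)$ by \eqref{rough}, and so $\sum_{t<T}\ell_t^m\le\ln M+\zeta_T^m=o(\bL_T)$.
\end{proof}

\subsection{The asymptotically correct case}

We now look for the exact constants when the market forecasts converge, but too slowly for the errors to be summable.

\begin{definition}
For a given outcome $\omega$, agent $m$ is \emph{asymptotically correct} if $\lambda_t^m-\mu_t\to0$, and \emph{outclassed} if $L_T^m/L_T^*\to\infty$.
Let $\Omega_0$ be the event that $\bL_\infty=\infty$ and every agent is asymptotically correct or outclassed.
\end{definition}

Thus persistently wrong agents are allowed: if somebody is asymptotically correct, then every agent with $\liminf_T L_T^m/T>0$ is outclassed.

Define $h\colon[0,\infty]\to[0,1]$ by $h(1)=1$,
\[
h(R)=\frac{R-r}{1-r}\ \text{ for } r\le R<1,\qquad h(R)=\frac{K-R}{K-1}\ \text{ for } 1<R\le K,
\]
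and $h(R)=0$ elsewhere. For $p\in(0,1]$ we have
\begin{equation}
\label{tent}
h(R)\ge p\quad\Longleftrightarrow\quad p+(1-p)r\le R\le p+(1-p)K .
\end{equation}

\begin{theorem}
\label{th2}
Under Assumption~\ref{A}, the following holds a.s.\ on $\Omega_0$.

1) $r\le\liminf_T L_T^*/\bL_T\le\limsup_T L_T^*/\bL_T\le K$.

2) If $\liminf_T R_T^m>K$, then $W_T^m\to0$.

3) For each $m$ one can choose a limit point $R^m\in[r,\infty]$ of the sequence $R_T^m$ so that
\begin{equation}
\label{main}
\sum_{m=1}^M h(R^m)\ge1 .
\end{equation}
In particular,
\begin{equation}
\label{persistent}
\liminf_{T\to\infty}\min_m R_T^m\le K-\frac{K-1}M,\qquad
\limsup_{T\to\infty}\max_m R_T^m\ge r+\frac{1-r}M .
\end{equation}
\end{theorem}

\begin{proof}
The idea is to charge each round to an agent who is not too poor and whose expected gain is, up to a summable term, non-positive.
For that agent the stronger inequality \eqref{alg2} is available.
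We fix an outcome in $\Omega_0$ for which Lemma~\ref{lem:est} and Theorem~\ref{th1} hold, and argue pathwise.

Call agent $m$ \emph{poor} at time $t$ if $W_t^m<(M+V_{t+1}^m)^{-2}$.
The richest agent is never poor. Put
\[
\delta_t=M\sum_{m\text{ poor at }t}W_t^m\,|\ip{x_t}{u_t^m}| .
\]
By Lemma~\ref{lem:est},
\[
\sum_t\delta_t\le CM\sum_m\sum_t\frac{V_{t+1}^m-V_t^m}{(M+V_{t+1}^m)^2}<\infty .
\]
By \eqref{clear}, the sum of $W_t^m\ip{x_t}{u_t^m}$ over the agents who are not poor is at least $-\delta_t/M$.
Their total wealth is at least $1/M$.
Hence one of them, denoted by $m(t)$, satisfies $\ip{x_t}{u_t^{m(t)}}\ge-\delta_t$. Define
\[
p_T^m=\frac1{\bL_T}\sum_{t<T:\ m(t)=m}\bd_t,\qquad\text{so that}\quad\sum_m p_T^m=1 .
\]

If agent $m$ is outclassed, then $R_T^m\to\infty$ by Theorem~\ref{th1}, and \eqref{rough} gives $\ln W_T^m\le-V_T^m/(2C_2)$ for large $T$.
As $V^m$ has bounded increments, this agent is poor from some time on.
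The weight of this agent in $\bl_t$ is at most $W_t^m/\nu$, which tends to zero.
All other agents are asymptotically correct, so $\bl_t-\mu_t\to0$.

Let agent $m$ be asymptotically correct. Then $\Lambda_t^m\to1$, and \eqref{alg1} together with Lemma~\ref{lem:est} yields
\[
r\bd_t+\ell_t^m-o(v_t^m)\le d_t^m\le K\bd_t+a\ell_t^m+o(v_t^m).
\]
At times with $m(t)=m$ we use \eqref{alg2} instead:
\[
\bd_t+\ell_t^m-a\delta_t-o(v_t^m)\le d_t^m\le\bd_t+a\ell_t^m+a\delta_t+o(v_t^m).
\]
Sum over $t<T$ and recall that $\sum_{t<T}\ell_t^m=-\ln W_T^m+o(V_T^m)$ and $W_T^m\le1$. We obtain
\begin{align}
L_T^m&\ge\bigl(p_T^m+(1-p_T^m)r\bigr)\bL_T-o(V_T^m),\label{low}\\
L_T^m&\le\bigl(p_T^m+(1-p_T^m)K\bigr)\bL_T-a\ln W_T^m+o(V_T^m).\label{up}
\end{align}

1) Inequality \eqref{low} gives $\liminf_T R_T^m\ge r$, and outclassed agents satisfy this bound too.
For large $T$ the richest agent is not outclassed.
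For this agent, \eqref{up} gives $R_T^m\le K+o(1)$.

2) Outclassed agents have already been treated.
For the others, \eqref{up} gives $-a\ln W_T^m\ge L_T^m-K\bL_T-o(V_T^m)$, which tends to infinity.

3) Let $p^m=\limsup_T p_T^m$, so that $\sum_m p^m\ge1$.
It suffices to find limit points with $h(R^m)\ge p^m$, and we may assume $p^m>0$.
Then $m(t)=m$ infinitely often, so agent $m$ is not outclassed, and \eqref{low}--\eqref{up} apply.

If $t$ is the last time before $T$ with $m(t)=m$, then $p_T^m\le p_{t+1}^m\le p_t^m+\bd_t/\bL_t=p_t^m+o(1)$.
Hence there are times $T_j\to\infty$ with $m(T_j)=m$ and $p_{T_j}^m\to p^m$.
At these times the agent is not poor, so $\ln W_{T_j}^m=o(V_{T_j}^m)$.
By \eqref{low}, \eqref{up} and \eqref{tent}, any limit point $R^m$ of $R_{T_j}^m$ satisfies $h(R^m)\ge p^m$.
This proves \eqref{main}.
Some term in \eqref{main} is at least $1/M$, so \eqref{persistent} follows from \eqref{tent}.
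\end{proof}

Claim 2 complements Theorem~2 of \citet{BSZ}, which gives extinction in a stationary market containing an exactly correct agent.
Testing for extinction by comparing an agent with prices, rather than with other agents, is in the spirit of \citet{Ma}.

\subsection{Sharpness of the bounds}

Fix $\nu,\kappa\in(0,1]$ and consider the following \emph{coin-tossing market}, with any initial wealth.
Let $N=2$ and $X_t=\frac12(1+\xi_t,1-\xi_t)$, where the $\xi_t$ are independent, equal $\pm\sqrt\kappa$ with probability $1/2$ each, and generate the filtration.
Then $\mu_t=(\frac12,\frac12)$. Condition (c) holds because
\[
\Bigl(\frac{c^1+c^2}2\Bigr)^2+\kappa\Bigl(\frac{c^1-c^2}2\Bigr)^2\ge\kappa\,\frac{(c^1)^2+(c^2)^2}2 .
\]
For $\kappa=1$ the agents predict random events.

\begin{theorem}
\label{th3}
In the coin-tossing market, each of the following occurs a.s.\ for some strategy profile which satisfies Assumption~\ref{A}, and in which a.s.\ all agents are asymptotically correct and $\bL_\infty=\infty$.

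1) $R_T^m\to R^m$ for all $m$, and $\limsup_T W_T^m=1$ whenever $R^m\le K$.
Here $(R^1,\dots,R^M)\in[r,\infty)^M$ is any given vector satisfying \eqref{main}, provided that $\kappa=1$ or $\min_m R^m\ge1$.
If $\min_m R^m\ge1$, all stakes can be taken equal to $\nu$.

2) $\limsup_T L_T^*/\bL_T=K$, with $M=2$ and all stakes equal to $\nu$.
\end{theorem}

\begin{proof}
The agents will take turns to own almost all wealth.
The current owner determines the market forecast.
Meanwhile, the others make errors of prescribed sizes, chosen so that the log-wealth of future owners has almost no drift.
We describe and analyse this scheme first, and then choose its parameters.

\medskip
\emph{Step 1: one round.}
Say that the forecast $\frac12(1+b,1-b)$ has \emph{bias} $b$.
Its error is $-\frac12\ln(1-b^2)=b^2/2+O(b^4)$.
Let $b_t^m$ and $\bar b_t$ be the biases of agent $m$ and of the market, and put $z_t^m=\nu_t^m(b_t^m-\bar b_t)$.
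By \eqref{dyn},
\begin{equation}
\label{coin}
\frac{W_{t+1}^m}{W_t^m}=1+z_t^m\,\frac{\xi_{t+1}-\bar b_t}{1-\bar b_t^2}.
\end{equation}
If all biases are $O(\eta)$ and at most $1/2$ in absolute value, then the increment of $\ln W^m$ is $O(\eta)$ and
\begin{equation}
\label{taylor}
\ell_t^m=z_t^m\bar b_t+\frac\kappa2(z_t^m)^2+O(\eta^3).
\end{equation}

\medskip
\emph{Step 2: the strategies.}
Let numbers $\rho^m\ge r$ be given, with all $\rho^m\ge1$ unless $\kappa=1$.
Suppose $S=\{m:\rho^m\le K\}$ is non-empty.
We choose $\alpha^m,\beta^m\in\R$ and $s^m\in\{\nu,1\}$ so that $(\alpha^m)^2+(\beta^m)^2=\rho^m$ and
\[
Q^m:=2\nu(\alpha^m-1)+\kappa\nu^2(\alpha^m-1)^2+\kappa(s^m\beta^m)^2
\]
is zero for $m\in S$ and positive for $m\notin S$. There are three cases.
\begin{itemize}[itemsep=0mm,topsep=1mm]
\item If $1\le\rho^m\le K$, take $s^m=\nu$.
The ellipse $Q^m=0$ passes through $(1,0)$ and $(1-2/\theta,0)$, where $\alpha^2+\beta^2$ equals $1$ and $K$.
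A suitable point exists by continuity.
\item If $r\le\rho^m<1$, then $\kappa=1$. Take $s^m=1$.
The ellipse passes through $(1,0)$ and $(\nu,\sqrt{\nu(2+\nu)})/(1+\nu)$, where $\alpha^2+\beta^2$ equals $1$ and $r$.
Again use continuity.
\item If $\rho^m>K$, take $s^m=\nu$ and $(\alpha^m,\beta^m)=(-\sqrt{\rho^m},0)$.
\end{itemize}

Fix \emph{leaders} $i_1,i_2,\ldots\in S$, integers $1\le k_1<k_2<\dots$, and a small constant $c>0$.
Time is divided into phases.
In phase $j$, write
\[
i=i_j,\qquad k=k_j,\qquad \eta=ck^{-3},\qquad Y_t=\ln\frac{W_t^i}{1-W_t^i}.
\]
The phase has two stages.

The \emph{transfer stage} lasts until $Y_t\ge k^6$, and may be empty.
In it, everybody stakes $\nu$, the leader has bias $0$, and the others have bias $\eta$.

The \emph{main stage} consists of $\lceil k^8/\eta^2\rceil$ pairs of rounds.
In each pair, the leader uses the biases $(\eta,0)$ and the stakes $(\nu,\nu)$.
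An agent $m\ne i$ uses the biases $(\alpha^m\eta,\beta^m\eta)$ and the stakes $(\nu,s^m)$.

For small $c$, all biases are at most $1/2$ in absolute value, so Assumption~\ref{A} holds with $\epsilon=1/4$.
In a transfer round, the wealth of every non-leader is multiplied by the same factor, and $\bar b_t=(1-W_t^i)\eta$.
Therefore \eqref{taylor} gives
\[
\E(Y_{t+1}-Y_t\mid\F_t)=\nu\eta^2\Bigl(\frac\theta2+(1-\theta)(1-W_t^i)\Bigr)+O(\eta^3).
\]
We take $c$ so small that this drift lies in $[\gamma\eta^2,2\eta^2]$, where $\gamma=\nu\theta/4$.
By the strong law of large numbers for martingales, every transfer stage ends a.s.
Hence there are infinitely many phases, and all agents are asymptotically correct.

\medskip
\emph{Step 3: the wealth.}
Consider the increment of the martingale $\zeta^m$ from the beginning of a stage of phase $j$.
Stop it at the end of the stage or after $2\lceil k^8/\eta^2\rceil$ rounds, whichever comes first.
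Its variance is $O(k^8)$.
By Doob's inequality, its absolute value ever exceeds $k^5$ with probability $O(k^{-2})$.
Since $k_j\ge j$, the Borel--Cantelli lemma shows that a.s.\ this happens for only finitely many triples of an agent, a phase and a stage.
From now on $j$ is large, and the constants in $O(\cdot)$ may depend on $\omega$.

At the beginning of the main stage, $1-W_t^i\le e^{-k^6}$.
As long as $1-W_t^i\le\eta$, the market's bias differs from the leader's by $O(\eta^2)$.
Then, by \eqref{taylor}, the sum of $\ell_t^m$ over a pair of rounds is $Q^m\eta^2/2+O(\eta^3)$ for $m\ne i$.
The remainders, and a possible incomplete pair, contribute $O(k^8\eta)=O(k^5)$ in total.
As $Q^m\ge0$, it follows that
\[
1-W_t^i\le\exp(-k^6+O(k^5))<\eta
\]
up to and including the first time in the stage at which $1-W_t^i>\eta$.
So there is no such time.
Consequently, $W_t^i\ge1-\eta$ throughout the main stage, and for $m\in S\setminus\{i\}$ the value of $\ln W^m$ changes by $O(k^5)$ during it.

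A non-empty transfer stage ends with $Y_t\le k^6+O(1)$.
So it multiplies the wealth of each non-leader by at least $\exp(-k^6-O(1))$.
Let $H_j$ be the value of $\max_{m\in S}(-\ln W^m)$ at the beginning of phase $j$.
We have shown that $H_{j+1}\le H_j+O(k_j^6)$, and hence
\begin{equation}
\label{deficit}
H_{j+1}=O(k_j^7).
\end{equation}

Let the transfer stage of phase $j$ begin at time $\tau$, so that $Y_\tau\ge-H_j$.
After $q\le2\lceil k^8/\eta^2\rceil$ of its rounds,
\begin{equation}
\label{transfer}
-H_j-2k^5+\gamma q\eta^2\le Y_{\tau+q}\le Y_\tau+2k^5+2q\eta^2 .
\end{equation}
By \eqref{deficit} and the left inequality, the stage lasts $O(k^7/\eta^2)$ rounds.

We conclude that the transfer stage adds $O(k^7)$ to every cumulative error.
The main stage adds $(\frac12+o(1))k^8$ to the errors of the market and the leader, and $(\frac12\rho^m+o(1))k^8$ to the error of agent $m\ne i$.
In particular, $\bL_\infty=\infty$.

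\medskip
\emph{Step 4: claim 1.}
Put $p^m=h(R^m)/\sum_l h(R^l)$, so that $p^m\le h(R^m)$ by \eqref{main}.
Define $\rho^m$ by
\[
R^m=p^m+(1-p^m)\rho^m .
\]
If $p^m=1$, then $R^m=1$, and we take $\rho^m=1$.
By \eqref{tent}, $\rho^m\in[r,K]$ if $p^m>0$, while $\rho^m=R^m$ if $p^m=0$.
Thus $S=\{m:R^m\le K\}$. Also, $\rho^m\ge1$ whenever $R^m\ge1$.

Take $k_j=j$ and a sequence of leaders in which each $m\in S$ occurs infinitely often and with asymptotic frequency $p^m$.
Summation by parts gives
\[
\sum_{l\le j:\ i_l=m}l^8=(p^m+o(1))\sum_{l\le j}l^8 .
\]
So, by Step 3, $R_T^m\to p^m+(1-p^m)\rho^m=R^m$ along the ends of the phases.
Phase $j$ adds $O(j^8)$ to each error, while $\bL_T$ is of order $j^9$.
Hence the whole sequence converges.
Each $m\in S$ leads infinitely often, so $\limsup_T W_T^m=1$.

\medskip
\emph{Step 5: claim 2.}
Take $\rho^1=\rho^2=K$, alternating leaders, $k_1=2$, and $k_{j+1}=\lceil k_j^{3/2}\rceil$.
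Write $k=k_j$.
The phases before phase $j$ add $O(k_{j-1}^9)=O(k^6)$ to each error.
So at the end of phase $j$, the market's cumulative error is $(\frac12+o(1))k^8$, and that of agent $i_{j+1}$ is $(\frac12K+o(1))k^8$.

Now consider the transfer stage of phase $j+1$, with $\eta$ and $Y$ referring to that phase.
Agent $i_{j+1}$ makes no errors in it.
The market's error in one round is $O(\eta^2\min(1,e^{-2Y_t}))$.
By \eqref{deficit} and \eqref{transfer}, these errors add up to $O(H_{j+1}+k_{j+1}^5)=O(k^{15/2})$.
On the other hand, $Y$ starts below zero and must reach $k_{j+1}^6\ge k^9$.
By the right inequality in \eqref{transfer}, this takes at least $(\frac12+o(1))k^9/\eta^2$ rounds.
So agent $i_j$ accumulates an error of at least $(\frac14+o(1))k^9$.

Hence $L_T^*/\bL_T\to K$ along the ends of the transfer stages.
By Theorem~\ref{th2}, the upper limit is not larger than $K$.
\end{proof}

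\begin{remark}
For random events, Theorems~\ref{th2} and~\ref{th3} give the description of the finite limits stated in the introduction.
They also give a complete description for any $\kappa$ when stakes are constant in time.
Indeed, summing the first inequality in \eqref{concave} then shows that $\liminf_T R_T^m\ge1$.
For $\kappa<1$ and variable stakes, we do not determine which vectors with a component below 1 are attainable.

Vectors with equal components attain the first bound in \eqref{persistent} and, for $\kappa=1$, the second one.
The vector $(1,K)$ shows that the extinction threshold in Theorem~\ref{th2} is exact.
For $\kappa=1$, the vector $(1,r)$ shows the same for the constant $r$.
Since $|\lambda-\mu_t|=|b|$ for a forecast with bias $b$, claim 2 of Theorem~\ref{th3} shows that Proposition~\ref{prop:tv} is sharp as well.
\end{remark}

\begin{remark}
For full stakes, the expansion \eqref{taylor} corresponds to the diffusion limit of \citet{Z}.
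The bias ratio $1-2/\theta$ in Step 2 is then the boundary of his coexistence region for two constant strategies.
\end{remark}

\begin{remark}
\label{rem:needed}
Theorem~\ref{th1} fails if any part of Assumption~\ref{A} is dropped.
Take two agents with equal initial wealth and biases $\pm b_t$, and use \eqref{coin}.

Without (c), let $\xi_t\equiv0$, $b_t=1/2$, and let both stakes be 1.
Without (b), let $\kappa=1$, $b_t=1/2$, and let each agent bet the amount $2^{-t-2}$, so that wealth never falls below $1/4$.
In both cases the market is exactly correct, while the agents' errors are constant and positive.

Without (a), let $\kappa=1$ and let both stakes be $1/2$.
Then $W_t^m\ge2^{-t-1}$, so $\bd_t\le(t+2)\ln2$.
The agents' errors can be made to grow arbitrarily fast by letting $b_t\uparrow1$.
\end{remark}

\section{Extension: forecasts revised within a round}
\label{sec:ext}

\citet{BSZ} and \citet{ST} also prove convergence in a model where forecasts $\lambda_s^m$ are made in continuous time.
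The stake $\nu_t^m$ is fixed at the integer time $t$ and is spent according to a non-random probability measure $dG$ on $[t,t+1)$.
For $s$ in this interval, $\bl_s$ is the average of the $\lambda_s^m$ with weights proportional to $\nu_t^mW_t^m$.
The ratio $\lambda_t^{mn}/\bl_t^n$ in \eqref{dyn} is replaced by $\int_{[t,t+1)}(\lambda_s^{mn}/\bl_s^n)\,dG(s)$.

The convergence theorem in this model has the same form as in discrete time, but its converse is false.
Two bets per round already allow the market to converge geometrically while every agent stays wrong.

\begin{proposition}
Suppose each round can be split into two Borel sets of $dG$-measure $1/2$.
Consider the coin-tossing market with $\kappa=1$, two agents, any initial wealth, and no new information between integer times.
There are non-random strategies with full stakes and $|\lambda_s^m-\mu_s|=1/2$ for all $s,m$, such that $|\bl_s-\mu_s|\to0$ geometrically.
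\end{proposition}

\begin{proof}
Let agent 1 use the bias $b_s=1/2$ on the first set and $b_s=-1/2$ on the second, and let agent 2 use $-b_s$.
Put $y_t=2W_t^1-1$. Then the market's bias in round $t$ is $y_tb_s$.
As in \eqref{coin},
\[
\frac{W_{t+1}^1}{W_t^1}
=1+\int_{[t,t+1)}(1-y_t)b_s\,\frac{\xi_{t+1}-y_tb_s}{1-y_t^2/4}\,dG(s)
=1-\frac{(1-y_t)y_t}{4-y_t^2}.
\]
Therefore $y_{t+1}=3y_t/(4-y_t^2)$.
Since $|y_0|<1$, induction gives $|y_t|\le\bigl(3/(4-y_0^2)\bigr)^t|y_0|$, where $3/(4-y_0^2)<1$.
\end{proof}

\end{document}
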